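# The Onset of Low-Order Inference for Arbitrary Noisy Rules under Fresh Binary Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

When every episode presents its inputs through a new binary embedding, which structure in a task can an in-context predictor still use? We study an arbitrary rule on $r$ uniform latent bits, with sign labels and any fixed amount of label noise. Predictors have order $q$: each term may use all inputs but only $q$ support labels. The *onset* $N_q$ is the least number $n$ of supports at which such a predictor lowers the squared risk of the best constant by $1/n$. Let $e_j$ be the largest variance of the rule explained by $j$ parities, and put

$$\Lambda_q=\min\Big\{\frac r2,\ \min_j\Big[\frac{jr}{q}+\log_2\frac1{e_j}\Big]\Big\}.$$

For rules of variance at least $2^{-o(r)}$, we prove $\log_2N_q=(1+o(1))\Lambda_q+O(\log q)$ whenever $q\to\infty$ and $q\Lambda_q=o(r^2)$. In this range, only dependence on few parities can lower the onset exponent below $r/2$. For fixed odd orders and variance bounded below, we determine the onset up to a constant factor. For balanced noiseless rules, the growing-order converse holds with a factor of two in the order. The proofs reduce prediction to the correlation between a rule and a re-embedded copy of itself, and then determine the moments of that correlation.

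## 1 Introduction

A predictor trained across tasks can exploit structure that persists between episodes. Anonymous (2027) removes one such resource by showing latent inputs through a fresh full-rank binary embedding in each episode. That work measures the remaining value of context by *interaction order*, the number of support labels allowed in each term of a predictor. For latent parity of rank $r$, order $q$ becomes sufficient when the number of support subsets of size at most $q$ reaches about $2^r$.

The calculation uses a special property of parity: products of labels are either equal or orthogonal. Other rules have correlated label products, and nothing in the argument says whether parity is representative. Higher-degree algebraic structure might conceivably provide a different way to combine evidence. We therefore ask: *for an arbitrary latent rule, what determines when low-order inference begins under fresh embeddings?*

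The answer is a single sequence, the variance $e_j$ explained by the best $j$ parities. There are about $2^{jr}$ ways to embed $j$ parities, and an order-$q$ statistic gathers a signal of roughly $(ne_j)^q$ for the correct one. Balancing these quantities gives the formula in the abstract. The main work is to show that, in the stated range, no other structure gives an earlier onset, even with unlimited computation on the inputs. Our contributions are:

- **An onset law for arbitrary noisy rules.** We determine the onset exponent for growing orders with $q\Lambda_q=o(r^2)$, also when $o(r)$ latent directions persist across episodes. At fixed odd orders we obtain the onset up to constants (Theorems 4–5).
- **A reduction to overlap moments, and their evaluation.** For any compact group of representation changes, one moment locates the noisy onset at odd order $q$ within a factor $O(q^3)$ (Theorem 2). For binary embeddings, we bound these moments by Fourier energy on subspaces (Theorem 6).
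- **Consequences at constant risk.** Every rule with exponentially small Fourier coefficients needs order $\Omega(r^2/\log n)$ when $n\le2^{c'r}$, even without noise. Under separation assumptions on the energies, we also obtain exact risk plateaus and all-or-nothing transitions (Corollaries 7–9).

## 2 Related work

**Support-label interactions.** The hierarchy and the embedding intervention are due to Anonymous (2027), who computes the hierarchy for clean parity. Our formula recovers that threshold on the logarithmic scale. The parity analysis remains finer when $n=\Theta(r)$.

**Low-degree testing and estimation.** Overlap moments govern low-degree tests against a product null (Kunisky et al., 2019; Brennan et al., 2021; Bandeira et al., 2022). Prediction requires norms under the dependent label law instead. Our noisy converse uses the Jensen and cumulant argument of Schramm & Wein (2022), applied conditionally on the inputs. Building estimators from moments of the planted model follows Hopkins & Steurer (2017). Here group symmetry lets Young's inequality control their variance for every rule.

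**Hidden linear structure.** Leap complexity and the generative exponent describe the difficulty of finding hidden directions in Boolean and Gaussian models (Abbe et al., 2023; Damian et al., 2024). The sequence $e_j$ plays a related role over $\mathbb F_2$, with no bound on the number of relevant directions. Rules of the form $f(Ax)$ also occur as candidate weak pseudorandom functions (Akavia et al., 2014; Boneh et al., 2018).

**Moments on spaces of linear maps.** The closest analytic results are the global hypercontractive inequalities of Ellis et al. (2023) and Evra et al. (2024), which cover much more general functions. At degree one, the latter loses a factor $2^{O(m)}$ in the $L^m$ norm. Its structural results for dense sets of matrices point to the same role for few directions, with unspecified constants. For overlaps, we obtain a universal constant on the Fourier term and the sharp exponent for moments far beyond $m=r$.

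## 3 Statistical opportunity from rule overlap

We first locate the onset without assuming any algebraic structure on the inputs.

### 3.1 Randomised rules and their onset

Let a compact group $\mathcal G$ act measurably on an input space, preserving its probability measure. The group is finite in all our applications. A *rule* is a function $f$ with values in $[-1,1]$, and $f_A(x)=f(Ax)$.

An episode draws a uniform $A\in\mathcal G$, independent inputs $X_0,\dots,X_n$, and conditionally independent sign labels with means $f_A(X_i)$. Index $0$ is the query. Flipping each label with a fixed probability in $(0,1/2)$ ensures $|f|\le\rho$ for a fixed $\rho<1$.

Write $H=(X_0,\dots,X_n)$. Following Anonymous (2027), $\mathcal V_q$ is the closed span of square-integrable functions of $H$ and at most $q$ support labels. Let $R(g)=\mathbb E(Y_0-g)^2$, let $R(\mathcal V_q)$ be its minimum over $\mathcal V_q$, and let $R^\star$ be the Bayes risk. Predictors may depend on $f$.

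**Definition 1 (Gain and onset).** Fix a $\mathcal G$-invariant baseline $b$ with $|b|\le1$ and $h=f-b\ne0$. Define

$$\Delta_q(n)=R(b(X_0))-R(\mathcal V_q),\qquad N_q=\min\{n\ge1:\Delta_q(n)\ge1/n\}.$$

The *overlap* and its moment norms are

$$K(A)=\langle h,h_A\rangle,\qquad \omega_m=(\mathbb E|K|^m)^{1/m}.$$

### 3.2 One moment locates the onset

**Theorem 2 (Overlap bounds).** *Let $n,q\ge1$.*

*(a) If $q$ is odd and $n\ge q$, then*

$$\Delta_q(n)\ge\omega_{q+1}-\frac{4q^2}{n},\qquad
\Delta_q(n)\ge\frac1{\|h\|_2^2}\Big(\frac{\mathbb E|K|^{q+1}}{\mathbb E|K|^q}\Big)^2e^{-4q^2/(n\omega_q)}.\tag{1}$$

*(b) If $|f|\le\rho<1$, $\gamma=1-\rho^2$ and $9nq\,\omega_{q+1}\le\gamma$, then*

$$\Delta_q(n)\le36\max\{\omega_1,\ (n/\gamma)^q\omega_{q+1}^{q+1}\}.\tag{2}$$

*(c) If $b=0$, then without any noise assumption*

$$\Delta_q(n)\le1400\max\{nq\,\omega_1,\ (nq\,\omega_{2q})^{2q}\}.\tag{3}$$

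For odd $q$ and $|f|\le\rho$, parts (a) and (b) give

$$\frac{\gamma}{37q\,\omega_{q+1}}\le N_q\le\Big\lceil\frac{5q^2}{\omega_{q+1}}\Big\rceil.\tag{4}$$

The lower bound holds for even $q$ too. The predictor behind (a) averages all re-embedded rules, weighting each by an unbiased estimate of the $q$-th power of its overlap with the true rule. Appendix A gives the proofs.

## 4 Arbitrary rules under binary embeddings

### 4.1 Persistent and fresh directions

From now on inputs are uniform on $\mathbb F_2^r$, and $\hat f(\xi)=\mathbb E f(X)(-1)^{\langle\xi,X\rangle}$. Norms of Fourier coefficients use counting measure. For a subspace $W$ of frequencies, $f_W$ denotes the part of the Fourier expansion supported on $W$.

Let $V$ be the subspace of directions that persist across episodes. We take

$$\mathcal G=\mathcal G_V=\{A\in GL(r,2):A^\top\xi=\xi\text{ for all }\xi\in V\},\qquad b=f_V.$$

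Then $R(b)=1-\|f_V\|_2^2$, $|h|\le2$ and $\|h\|_2\le1$. The embedding is *fresh* when $V=\{0\}$.

The fresh case includes uniformly random full-rank embeddings into any ambient dimension. Such an embedding factors into a uniform invertible matrix and the reduced echelon basis of its row space. Given that basis, the episode has the form above. The conditional label law depends only on the linear relations among the inputs, which are observable, so revealing the basis changes no risk.

**Definition 3 (Energy profile).** Put $s=r-\dim V$. For $1\le j\le s$, let

$$e_j=\max_{W\supseteq V,\ \dim(W/V)=j}\|f_W-f_V\|_2^2,\qquad
\Lambda_q=\min\Big\{\frac r2,\ \min_j\Big[\frac{jr}q+\log_2\frac1{e_j}\Big]\Big\}.$$

The term $r/2$ comes from repetition. With $n=2^{r/2}$ supports, the query equals one of them with probability about $1/n$.

### 4.2 The onset law

In asymptotic statements, $r\to\infty$ and $f,V,q,n$ may depend on $r$. The constants $\rho<1$, $\delta\in(0,1)$ and $c>0$ are fixed.

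**Theorem 4 (Onset at growing orders).** *Assume $\dim V=o(r)$, $\|h\|_2\ge2^{-o(r)}$, $q\to\infty$ and $q\Lambda_q=o(r^2)$. For large $r$:*

*(a) If $n\ge8q^2\,2^{(1+\delta)\Lambda_q}$, then $\Delta_q(n)\ge\frac12\,2^{-(1+\delta)\Lambda_q}$.*

*(b) If $|f|\le\rho$ and $nq\le2^{(1-\delta)\Lambda_q}$, then $\Delta_q(n)\le2^{-\Omega(r)}$.*

*(c) If $V=\{0\}$, $\mathbb Ef=0$ and $nq\le2^{(1-\delta)\Lambda_{2q}}$, then $\Delta_q(n)\le2^{-\Omega(r)}$ without any noise assumption.*

*Moreover, whenever $|f|\le\rho$,*

$$\log_2N_q=(1+o(1))\Lambda_q+O(\log q).\tag{5}$$

When $\log q\ll\Lambda_q\ll r$, the gain thus passes from exponentially small in $r$ to inverse polynomial in $n$. The condition $q\Lambda_q=o(r^2)$ then says that the number of label subsets at onset is far below the number $2^{\Theta(r^2)}$ of embeddings. The converses also apply to any prior over rules that satisfy their hypotheses uniformly, since revealing the rule can only lower risk.

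**Theorem 5 (Onset at fixed orders).** *Let the embedding be fresh, $|f|\le\rho$ and $\|h\|_2\ge c$. For fixed odd $q$,*

$$N_q=\Theta\Big(\min\Big\{2^{r/2},\ \frac{2^{r/(q+1)}}{\|\hat h\|_{q+1}^2}\Big\}\Big),$$

*with constants depending only on $q,\rho,c$.*

Table 1: **Onset exponents under fresh embeddings.** Here $q\ge4$. The first two rules are sign functions scaled by $\rho$. Inner product is $(-1)^{x_1x_2+\dots+x_{k-1}x_k}$.

| Rule | $e_j$ | $\Lambda_q$, up to $O(1)$ |
|---|---|---|
| One parity | $\rho^2$ | $r/q$ |
| Inner product on $k\le r/4$ bits | $\rho^2(2^{\min(j,k)}-1)2^{-k}$ | $\min\{k+r/q,\ kr/q\}$ |
| Any rule, when $q\le r$ | at most $(2^j-1)e_1$ | $\min\{r/2,\ r/q+\log_2(1/e_1)\}$ |

The last row explains the role of parity. At growing orders up to $r$, the exponent depends on the rule only through its largest nonconstant Fourier coefficient. Combining several latent directions starts to help beyond order $r$.

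### 4.3 Why no other structure helps

Let $\alpha(\eta)$ be the $\ell^2$ norm of $\hat h$ on the coset $\eta\in\mathbb F_2^r/V$. For fresh embeddings, $\alpha=|\hat h|$.

**Theorem 6 (Overlap moments).** *Let $f$ be any rule and let $s\ge8$. For $m\ge1$ and $0<a\le s/12$,*

$$\max_je_j2^{-jr/m}\le\omega_m\le\max_je_j2^{-j(s-4a-2)/m}+16\cdot2^{-a\min\{1/2,\ s/(8m)\}}.\tag{6}$$

*For even $m$ with $2\le m\le s$,*

$$2^{-r/m}\|\hat h\|_m^2\le\omega_m\le28\max\{2^{-s/m}\|\alpha\|_m^2,\ 2^{-(s-m)/2}\}.\tag{7}$$

An $m$-th moment is a sum over the linear relations among $m$ inputs. We split each configuration into a dense part, which is unlikely, and a part covered by two independent sets, which is controlled by Fourier norms. This proves (7). For higher moments, the same estimate disposes of the small Fourier coefficients. The large ones are few, so matching $j$ independent ones has probability about $2^{-jr}$, and matches that span $j$ dimensions contribute at most $e_j$. Appendix B gives the proof, and Appendix C derives Theorems 4–5.

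## 5 From onset to risk

Throughout this section the embedding is fresh. A rule has at most $2^{r^2}$ embeddings, so Bayes prediction reaches any fixed excess over the noise floor with $O(r^2)$ supports.

**Corollary 7 (Fourier-uniform rules).** *For every $c>0$ there is $c'>0$ with the following property. If $\|\hat f\|_\infty\le2^{-cr}$ and $1\le\log_2n\le c'\min\{r,r^2/q\}$, then $R(\mathcal V_q)\ge1-2^{-\Omega(r)}$. No noise is required.*

The next result identifies exactly which part of a rule is recovered when its scales are separated.

**Corollary 8 (Risk plateaus).** *Suppose all hypotheses of Theorem 4(b) hold with a subspace $W$ in place of $V$. Then, under fresh embeddings,*

$$R(\mathcal V_q)\ge1-\|f_W\|_2^2-2^{-\Omega(r)}.$$

*If also $r\dim W=o(q)$ and $q^2=o(n)$, then $R(\mathcal V_q)=1-\|f_W\|_2^2+o(1)$.*

For example, let $3f$ be the sum of any sign function of about $r^{1/4}$ bits and inner product on about $r^{3/4}$ other bits. With $n=r^4$, Bayes prediction recovers both summands. Order $r^{3/2}$ recovers the energy of the first and asymptotically nothing more.

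**Corollary 9 (All-or-nothing transition).** *Let $|f|\le\rho$, and let $\hat f$ be supported on a $k$-dimensional subspace. Assume $e_k\ge c$ and $e_j\le2^{-c(k-j)}e_k$ for $j<k$. Suppose $\log r\ll\log n\ll\min\{k,r/k\}$, and put $q_\star=kr/\log_2n$. Then*

$$\Delta_q(n)\le2^{-\Omega(r)}\ \text{ if }q\le(1-\delta)q_\star,\qquad R(\mathcal V_q)-R^\star\to0\ \text{ if }q\ge(1+\delta)q_\star.$$

Noisy inner product on $k$ bits satisfies the assumptions on $f$.

## 6 Discussion

Within the range of Theorem 4, the parity benchmark captures the general mechanism. Low-order inference under fresh embeddings begins by locating a few parities that explain some of the rule, or by retrieving a repeated input. A simple algebraic description gives no further advantage. Noiseless inner product on all $r$ bits can be learned by linear algebra, yet Corollary 7 applies to it just as it does to a random rule.

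Several questions remain. We determine the onset and some plateaus, rather than the whole risk curve of every rule. The noiseless converse loses a factor of two in the order. The polynomial factors in (4) hide the regime $n=\Theta(r)$, and we give no sharp constant when $q\Lambda_q=\Theta(r^2)$. Finally, the results concern optimal predictors of a given order and do not say what training will find.

## A Proofs of the overlap bounds

The baseline lies in $\mathcal V_q$, and $Y_0-f_A(X_0)$ is orthogonal to every predictor. Hence

$$\Delta_q(n)=\sup_{0\ne g\in\mathcal V_q}\frac{(\mathbb E[g\,h_A(X_0)])^2}{\mathbb Eg^2}.\tag{8}$$

For a set $S$ of input indices, put $t_S=\mathbb E_A\prod_{i\in S}h_A(X_i)$, with $t_\emptyset=1$. Since $\langle h_A,h_{A'}\rangle=K(A'A^{-1})$, two independent copies of $A$ give

$$\mathbb Et_S^2=\mathbb EK^{|S|}.\tag{9}$$

### A.1 Achievability

Given the episode, draw independent signs $Z_i$ with means $(Y_i-b(X_i))/2$. Set

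$$g=2^q\binom nq^{-1}\sum_{S\subseteq[n],\,|S|=q}t_{S\cup\{0\}}\prod_{i\in S}Z_i.$$

Averaging over these signs gives an element of $\mathcal V_q$ with the same numerator in (8) and no larger denominator.

Write $A_0=A$, take independent copies $A_1,A_2$, and let $K_{ij}=\langle h_{A_i},h_{A_j}\rangle$. Given $A$, the pairs $(X_i,Z_i)$ are independent, $\mathbb E[Z_i\mid A,X_i]=h_A(X_i)/2$, and $Z_i^2=1$. Therefore

$$\mathbb E[g\,h_A(X_0)]=\mathbb EK^{q+1},\qquad
\mathbb Eg^2=\sum_{l=0}^qp_l\,4^l\,\mathbb E\big[K_{12}^{l+1}K_{01}^{q-l}K_{02}^{q-l}\big].$$

Here $p_l\le\binom ql(q/n)^l$ is the probability that two independent uniform $q$-subsets of $[n]$ share exactly $l$ elements.

Young's convolution inequality on a compact group states that, for independent uniform $U,U'$,

$$\mathbb E|F_1(U)F_2(U')F_3(U'U^{-1})|\le\prod_i\|F_i\|_{1/x_i}\quad\text{if }x_i\in[0,1],\ \sum_ix_i\le2.$$

Taking $U=A_1A_0^{-1}$ and $U'=A_2A_0^{-1}$ gives

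$$\mathbb E\big[|K_{01}|^{a_1}|K_{02}|^{a_2}|K_{12}|^{a_3}\big]\le\omega_m^{a_1+a_2+a_3}\quad\text{if }a_i\in[0,m],\ \sum_ia_i\le2m.\tag{10}$$

With $m=q+1$ and $\omega=\omega_{q+1}$, this yields

$$\mathbb Eg^2\le\omega^{2q+1}\Big(1+\frac{4q}{n\omega}\Big)^q\le\omega^{2q+1}e^{4q^2/(n\omega)}.$$

As $q+1$ is even, (8) gives $\Delta_q(n)\ge\omega e^{-4q^2/(n\omega)}\ge\omega-4q^2/n$.

Alternatively, bound one factor $|K_{12}|$ by $\|h\|_2^2$ and use (10) with $m=q$. Then $\mathbb Eg^2\le\|h\|_2^2\,\omega_q^{2q}e^{4q^2/(n\omega_q)}$, which proves the second bound in (1). □

### A.2 The converse with noise

The first two steps follow Schramm & Wein (2022). Write

$$g=\sum_{|S|\le q}c_S(H)\prod_{i\in S}(Y_i-b(X_i)),\qquad Y_i-b(X_i)=h_A(X_i)+\varepsilon_i.$$

Given $(H,A)$, the $\varepsilon_i$ are independent and centred, with variance at least $\gamma$. Expand $g$ in their products and apply Jensen's inequality over $A$:

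$$\mathbb E[g^2\mid H]\ge\sum_{|T|\le q}\gamma^{|T|}\bar g_T^2,\qquad\bar g_T=\sum_{S\supseteq T}c_S\,t_{S\setminus T}.$$

Define $\kappa_T$ recursively by $t_{S\cup\{0\}}=\sum_{T\subseteq S}\kappa_T\,t_{S\setminus T}$. Then $\mathbb E[g\,h_A(X_0)\mid H]=\sum_T\kappa_T\bar g_T$.

Let $k_m=\|\kappa_T\|_2$ for $|T|=m$, using extra independent inputs if $m>n$. Put $x_m=(n/\gamma)^{m/2}k_m/\sqrt{m!}$. Cauchy–Schwarz gives

$$\Delta_q(n)\le\sum_{m=0}^q\binom nm\gamma^{-m}k_m^2\le\Big(\sum_{m=0}^qx_m\Big)^2.$$

The variables $\kappa_T$ and $t_{S\setminus T}$ depend on disjoint inputs, so they are independent. By (9) and the triangle inequality, for $m\le q$,

$$k_m\le\omega_{m+1}^{(m+1)/2}+\sum_{l=1}^m\binom ml\,k_{m-l}\,\omega_{q+1}^{l/2}.$$

Let $M=\max_{0\le m\le q}(n/\gamma)^m\,\mathbb E|K|^{m+1}$. Using $m!/(m-l)!\le q^l$ and $nq\omega_{q+1}/\gamma\le1/9$, we obtain

$$x_m\le\sqrt{\frac M{m!}}+\sum_{l=1}^m\frac{3^{-l}}{l!}\,x_{m-l}.$$

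Now sum over $m$. Since $\sum_{m\ge0}(m!)^{-1/2}<3.5$ and $e^{1/3}-1<0.4$, we get $\sum_mx_m\le6\sqrt M$. Moments are log-convex, so the maximum defining $M$ occurs at $m=0$ or $m=q$. This proves (2). □

### A.3 The converse without noise

Fix $H$. Norms of label polynomials in this subsection use the uniform measure on the cube. Since $b=0$, the support labels have density $1+\sum_{w\ge1}\mu_w$, where $\mu_w=\sum_{|S|=w}t_S\prod_{i\in S}Y_i$.

Hypercontractivity gives $\|F\|_p\le(p-1)^{d/2}\|F\|_2$ for degree $d$ and $p\ge2$ (O'Donnell, 2014). For $g$ of degree at most $q$, Hölder's inequality therefore gives

$$|\langle g^2,\mu_w\rangle|\le\|g\|_{2+2/q}^2\,\|\mu_w\|_{q+1}\le e^2q^{w/2}\|\mu_w\|_2\,\|g\|_2^2.$$

The inner product vanishes for $w>2q$. Thus $\mathbb E[g^2\mid H]\ge(1-\beta)\|g\|_2^2$, where $\beta=e^2\sum_{w=1}^{2q}q^{w/2}\|\mu_w\|_2$.

Also $\mathbb E[gY_0\mid H]=\sum_S\hat g(S)\,t_{S\cup\{0\}}$. If $\beta\le1/2$, the conditional gain is therefore at most $2\sum_{|S|\le q}t_{S\cup\{0\}}^2$. Otherwise it is at most $1\le4\beta^2$.

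Let $M=\max_{1\le w\le2q}(nq)^w\,\mathbb E|K|^w$. By (9) and Minkowski's inequality, $(\mathbb E\beta^2)^{1/2}\le2.5e^2\sqrt M$. Averaging over $H$ gives

$$\Delta_q(n)\le(2e+25e^4)M\le1400M.$$

Log-convexity again places the maximum at an endpoint, proving (3). □

## B Overlap moments for binary embeddings

### B.1 Lower bounds

Let $W$ attain $e_j$. The subgroup $\mathcal G_W$ has index at most $2^{jr}$ in $\mathcal G_V$, because it is the stabiliser of $j$ further vectors. Averaging $h_A$ over $\mathcal G_W$ projects $h$ orthogonally onto the $\mathcal G_W$-invariant functions. These include all functions with spectrum in $W$. Hence $\mathbb E[K\mid A\in\mathcal G_W]\ge e_j$, and Jensen's inequality gives $\mathbb E|K|^m\ge2^{-jr}e_j^m$.

For even $m$, consider the event $X_1+\dots+X_m=0$. It has probability $2^{-r}$, and every $A$ preserves the conditional input law. The conditional mean of $t_{[m]}$ is therefore $\sum_\xi\hat h(\xi)^m$. By (9) and Jensen's inequality, $\mathbb EK^m\ge2^{-r}\|\hat h\|_m^{2m}$. □

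### B.2 A moment inequality for vector-valued functions

Vector values will accommodate the persistent directions. For a function $\phi$ from $\mathbb F_2^s$ to a real Hilbert space and an even integer $p$, define

$$T_\phi=\mathbb E_B(\phi\circ B)^{\otimes p},\qquad B\sim\mathrm{Unif}(GL(s,2)).$$

For any two such functions,

$$\mathbb E_B\langle\phi,\psi\circ B\rangle^p=\langle T_\phi,T_\psi\rangle\le\|T_\phi\|\,\|T_\psi\|,\qquad\|T_\psi\|\le\|\psi\|_2^p.\tag{11}$$

**Lemma 10.** *Let $\alpha(\eta)=\|\hat\phi(\eta)\|$. Suppose $\alpha(0)=0$, $\|\phi\|_2\le1$, and $\|\phi(v)\|\le M$ for all $v$, where $M\ge1$. For even $p$ with $2\le p\le s$,*

$$\|T_\phi\|^{2/p}\le7\lambda,\qquad\lambda=\max\{2^{1-s/p}\|\alpha\|_p^2,\ M^2\,2^{-(s-p)/2}\}.$$

*Proof.* **Reduction to linear relations.** A uniform binary square matrix is invertible with probability above $1/4$. We have $\|T_\phi\|^2=\mathbb E\langle\phi\circ B_1,\phi\circ B_2\rangle^p$, and the integrand is nonnegative. Allowing singular matrices gives

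$$\|T_\phi\|^2\le16\,\mathbb E_{v_1,\dots,v_p}\|t(v)\|^2,\qquad t(v)=\mathbb E_B\bigotimes_{i=1}^p\phi(Bv_i),$$

where $B$ is now uniform over all $s\times s$ matrices.

Put $\sigma=2^{-(s-p)}$. A union bound over $j$ independent relations shows that $v_1,\dots,v_p$ have rank $p-j$ with probability at most $\sigma^j$. We claim that every such tuple satisfies

$$\sigma^j\|t(v)\|^2\le\lambda^p.\tag{12}$$

Summing over $j$ then proves the lemma, since $(16(p+1))^{1/p}<7$.

**Removing the dense part.** Choose $I_0\subseteq[p]$ to maximise $|I_0|-2\operatorname{rank}(v_{I_0})$. Comparison with the empty set gives

$$j_0:=|I_0|-\operatorname{rank}(v_{I_0})\ge|I_0|/2.$$

Since $\sigma\le1$, it follows that

$$\sigma^{j_0}M^{2|I_0|}\le\lambda^{|I_0|}.\tag{13}$$

Let $I_1=[p]\setminus I_0$, and let $\bar v_i$ be the image of $v_i$ modulo $\operatorname{span}(v_{I_0})$. The relation code

$$C=\Big\{c\in\mathbb F_2^{I_1}:\sum_{i\in I_1}c_i\bar v_i=0\Big\}$$

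has dimension $j_1=j-j_0$.

Condition on the restriction of $B$ to $\operatorname{span}(v_{I_0})$. Each remaining $Bv_i$ is then a fixed vector plus the image of $\bar v_i$ under one uniform linear map. Fourier expansion gives

$$\|t(v)\|\le M^{|I_0|}\,\Sigma,\qquad\Sigma=\sum_{\xi\in\mathbb F_2^s\otimes C}\ \prod_{i\in I_1}\alpha(\xi_i).$$

By (13), it remains to show $\sigma^{j_1}\Sigma^2\le\lambda^{|I_1|}$. This is immediate if $I_1$ is empty. If some coordinate vanishes identically on $C$, then $\Sigma=0$. Assume neither happens, so that $j_1\ge1$.

**Two disjoint information sets.** By maximality of $I_0$, every $I\subseteq I_1$ satisfies $|I|\le2\operatorname{rank}(\bar v_I)$. Edmonds' (1965) theorem says that this condition holds exactly when the vectors can be partitioned into two independent sets. Extend each to a basis within $I_1$. The complements $J_1,J_2$ of these bases are disjoint. Each is an *information set* of $C$, meaning that restriction to it is a bijection from $C$ onto $\mathbb F_2^{j_1}$.

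At most $p-2$ indices of $I_1$ lie outside $J_1\cup J_2$. Each is a nonzero coordinate of $C$, so it can be exchanged for an element of either information set.

Draw a random information set $J$ as follows. Choose $J_1$ or $J_2$ with equal probability. Then exchange in at most one outside index, each with probability $1/p$. No exchange occurs with probability at least $2/p$. Consequently

$$x_i:=\Pr(i\in J)\in[1/p,\,1/2]\quad\text{for all }i\in I_1,\qquad\sum_ix_i=j_1.$$

**Hölder's inequality.** As in Finner (1992), write

$$\prod_i\alpha(\xi_i)=\prod_J\Big(\prod_{i\in J}\alpha(\xi_i)^{1/x_i}\Big)^{\Pr(J)}.$$

The coordinates $(\xi_i)_{i\in J}$ range freely and determine $\xi$. Hölder's inequality with weights $\Pr(J)$ therefore gives $\Sigma\le\prod_i\|\alpha\|_{1/x_i}$. Hence

$$\sigma^{j_1}\Sigma^2\le\prod_{i\in I_1}\sigma^{x_i}\|\alpha\|_{1/x_i}^2.$$

The function $x\mapsto\sigma^x\|\alpha\|_{1/x}^2$ is log-convex, and it is at most $\lambda$ at both $x=1/p$ and $x=1/2$. Each factor is thus at most $\lambda$, proving (12). □

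### B.3 Upper bounds in Theorem 6

Choose coordinates $x=(u,v)$, with $v\in\mathbb F_2^s$, so that $V$ consists of the linear functions of $u$. A uniform element of $\mathcal G_V$ is $(u,v)\mapsto(u,Fu+Bv)$, where $F$ is a uniform matrix and $B$ is an independent uniform invertible matrix. We bound the moments for each fixed $F$.

Define functions with values in $L^2(u)$ by

$$\phi(v)(u)=h(u,v),\qquad\psi(v)(u)=h(u,Fu+v).$$

Both have pointwise norm at most $2$ and $L^2$ norm at most $1$. Both have Fourier coefficient norms $\alpha(\eta)$, with $\alpha(0)=0$. Moreover,

$$K=\langle\phi,\psi\circ B\rangle=\sum_\eta\langle\hat\phi(B^\top\eta),\hat\psi(\eta)\rangle,\qquad e_j=\max_{\dim E=j}\sum_{\eta\in E}\alpha(\eta)^2.$$

Lemma 10 with $M=2$, together with (11), proves the upper bound in (7).

For (6), let $\mathcal L=\{\eta:\alpha(\eta)>2^{-a}\}$, so that $|\mathcal L|\le4^a$. Split $\phi=\phi^L+\phi^S$ and $\psi=\psi^L+\psi^S$ according to whether the frequency lies in $\mathcal L$. Then $K=K_L+K'+K''$, where

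$$K_L=\langle\phi^L,\psi^L\circ B\rangle,\qquad K'=\langle\phi^S,\psi\circ B\rangle,\qquad K''=\langle\phi^L,\psi^S\circ B\rangle.$$

**Large coefficients.** Let $E$ be the span of $\{\eta\in\mathcal L:B^\top\eta\in\mathcal L\}$, and let $d=\dim E$. Cauchy–Schwarz on $E$ and $B^\top E$ gives $|K_L|\le e_d$, with $e_0=0$.

Any $j$ independent vectors have prescribed images with probability at most $\prod_{i=0}^{j-1}(2^s-2^i)^{-1}\le2^{-j(s-1)}$. A union bound gives

$$\Pr(d\ge j)\le\big(|\mathcal L|^2\,2^{1-s}\big)^j.\tag{14}$$

Consequently

$$\mathbb E|K_L|^m\le\sum_{j\ge1}e_j^m\,2^{-j(s-4a-1)}\le\max_je_j^m\,2^{-j(s-4a-2)}.$$

**Small coefficients.** Since $\sum_{\eta\in\mathcal L}\alpha(\eta)\le2^a$, both $\phi^S$ and $\psi^S$ have pointwise norm at most $M=3\cdot2^a$. Let $p$ be the largest even integer not exceeding $s/2$, so that $p\ge\max\{4,s/4\}$.

The squared $\ell^p$ norm of the small coefficients is at most $2^{-2a(1-2/p)}\le2^{-a}$. Also $M^22^{-(s-p)/2}\le9\cdot2^{-a}$, because $a\le s/12$. Lemma 10 and (11) give

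$$\|K'\|_p,\ \|K''\|_p\le(63\cdot2^{-a})^{1/2}\le8\cdot2^{-a/2}.$$

This also bounds the $L^m$ norms for $m\le p$. For $m>p$, use $|K'|\le1$ to get

$$\|K'\|_m\le\|K'\|_p^{p/m}\le8\cdot2^{-as/(8m)},$$

and likewise for $K''$. The triangle inequality proves (6). □

## C Proofs of the onset and risk results

### C.1 Asymptotics of the moments

Since $e_j\le1$, the definition of $\Lambda_m$ gives

$$\Lambda_{m'}\le\Lambda_m\le\frac{m'}m\Lambda_{m'}\quad(m\le m'),\qquad m\Lambda_m\ge r\quad(m\ge2).\tag{15}$$

Taking $m=1$ and $a=s/12$ in (6) gives

$$\omega_1\le17\cdot2^{-s/24}.\tag{16}$$

**Lemma 11.** *If $\dim V=o(r)$, $\|h\|_2\ge2^{-o(r)}$, $m\to\infty$ through integers and $m\Lambda_m=o(r^2)$, then*

$$2^{-(1+o(1))\Lambda_m}\le\omega_m\le28\cdot2^{-(1-o(1))\Lambda_m}.$$

*Proof.* The lower bound follows from (6) and from $\omega_m\ge\omega_2\ge2^{-r/2}\|h\|_2^2$. For the upper bound, passing to subsequences leaves two cases.

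Suppose $\Lambda_m=o(r)$. Use (6) with $a=\Lambda_m\max\{2,8m/s\}=o(r)$. Its second term is at most $16\cdot2^{-\Lambda_m}$. Since $s-4a-2=(1-o(1))r$ and $e_j\le1$, its first term is at most $2^{-(1-o(1))\Lambda_m}$.

Suppose instead $\Lambda_m=\Omega(r)$, so that $m=o(r)$. Use (7) at the even integer $p\in\{m,m+1\}$. We have $\|\alpha\|_p^2\le e_1^{1-2/p}$ and

$$\log_2(1/e_1)\ge\Lambda_m-r/m=(1-o(1))\Lambda_m.$$

Finally, $(s-p)/2=(1-o(1))r/2\ge(1-o(1))\Lambda_m$. □

### C.2 Onset

*Proof of Theorem 4.* By (15), Lemma 11 applies at $m=q$, $q+1$ and $2q$, and $\Lambda_{q+1}=(1+o(1))\Lambda_q$. Let $q'$ be the largest odd integer not exceeding $q$. Since $\mathcal V_{q'}\subseteq\mathcal V_q$ and $\omega_{q'+1}\ge\omega_q$, (1) gives

$$\Delta_q(n)\ge\omega_q-4q^2/n\qquad(n\ge q).\tag{17}$$

This proves (a) and shows that $N_q\le\lceil5q^2/\omega_q\rceil$. Together with the lower bound in (4) and Lemma 11, it proves (5).

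In (b), the assumption forces $\Lambda_q\ge\log_2q\to\infty$. Hence $nq\omega_{q+1}/\gamma\le2^{-\delta\Lambda_q/2}\le1/9$ for large $r$. By (15), the second term in (2) is at most $2^{-\delta r/2}$. The first is controlled by (16).

In (c), $b=0$, and similarly $nq\omega_{2q}\le2^{-\delta\Lambda_{2q}/2}$. The second term in (3) is thus at most $2^{-\delta r/2}$. If $\Lambda_{2q}\le r/48$, the first term is exponentially small by (16). Otherwise it is at most $nq\omega_{2q}\le2^{-\delta r/96}$. □

*Proof of Theorem 5.* By (7) and $\omega_{q+1}\ge\omega_2\ge c^22^{-r/2}$,

$$\omega_{q+1}=\Theta\big(\max\{2^{-r/(q+1)}\|\hat h\|_{q+1}^2,\ 2^{-r/2}\}\big).$$

Now apply (4). □

### C.3 Risk

*Proof of Corollary 7.* We may assume $q\le n$. We apply Theorem 2(c) with baseline zero, whose overlap is $K_0=K+\hat f(0)^2$.

Use (6) with $a=r/12$. For $j\le cr$ we have $e_j\le2^{j-2cr}\le2^{-cr}$. For $j>cr$ and $r\ge12$, the factor multiplying $e_j$ is at most $2^{-cr^2/(2m)}$. With $c_1=\min\{c/2,1/96\}$, this gives

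$$\|K_0\|_m\le18\cdot2^{-c_1\min\{r,\ r^2/m\}}.$$

Take $c'=c_1/28$, and note that $18nq\le n^7$. Then

$$nq\|K_0\|_1\le2^{-c_1r/2},\qquad nq\|K_0\|_{2q}\le2^{-(c_1/4)\min\{r,\ r^2/q\}}.$$

Both terms in (3) are therefore at most $2^{-c_1r/2}$. □

*Proof of Corollary 8.* Write $A=A'A_0$, with independent uniform $A'\in\mathcal G_W$ and $A_0\in GL(r,2)$. Given $A_0$, the inputs $A_0X_i$ form an episode in which $W$ persists. Revealing $A_0$ can only lower the optimal order-$q$ risk, so Theorem 4(b) gives the lower bound.

For the upper bound, (6) and $r\dim W=o(q)$ give $\omega_q\ge\|f_W\|_2^2-\hat f(0)^2-o(1)$ in the fresh model. Apply (17), whose baseline has risk $1-\hat f(0)^2$. □

*Proof of Corollary 9.* By monotonicity in $q$, it suffices to treat $q=(1\pm\delta+o(1))q_\star$, with $q$ odd in the upper case. The assumptions give

$$q\gg r+k^2,\qquad\log q=o(\log n),\qquad\Lambda_q=kr/q+O(1).$$

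The last identity holds because $r/q<c$ for large $r$. In particular $q\Lambda_q=o(r^2)$. Below $q_\star$, Theorem 4(b) applies with $\delta/2$ in place of $\delta$.

Above $q_\star$, (6) gives $\mathbb E|K|^q\ge e_k^q2^{-kr}$, so $n\omega_q\gg q^2$. Apply the large-coefficient argument of Appendix B.3 with $\mathcal L$ equal to the whole support of $\hat h$. Then $|K|\le e_d$ and $d\le k$, while (14) gives $\Pr(d=j)\le2^{-jr+3k^2}$. For fixed $\epsilon\in(0,1)$,

$$\frac{\mathbb E\big[|K|^q\,\mathbf 1\{|K|\le(1-\epsilon)e_k\}\big]}{\mathbb E|K|^q}\le2^{3k^2}\Big[(1-\epsilon)^q+\sum_{j<k}2^{-(cq-r)(k-j)}\Big]\to0.$$

Since $|K|\le e_k=\|h\|_2^2$, it follows that $\mathbb E|K|^{q+1}/\mathbb E|K|^q=(1-o(1))\|h\|_2^2$. The second bound in (1) gives $\Delta_q(n)\ge\|h\|_2^2-o(1)$. Therefore

$$R(\mathcal V_q)\le1-\|f\|_2^2+o(1)\le R^\star+o(1).\qquad\square$$
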